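# When the safeguard sets the rate: the nested primal–dual FISTA-like scheme on polyhedral problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nested primal–dual FISTA-like scheme of Bonettini, Prato and Rebegoldi clips its inertial step to a prescribed summable length $\rho_n$. We ask what this safeguard does to the convergence rate when $\rho_{n+1}/\rho_n\to1$. For linear programs with a unique, strictly complementary saddle point, we find an explicit threshold for every fixed number of inner iterations. If the unclipped inertial parameters tend to a positive limit below it, the safeguard switches off and convergence is linear from every starting point. If the limit is above it, the largest of three consecutive errors is of exact order $\rho_n$, for all but countably many dual steplengths and almost every starting point. The same scheme without inertia converges linearly. The loss of linear convergence extends to nondegenerate quadratic programs for almost all sufficiently small primal steplengths, so strong convexity does not prevent it. Under an error bound, a geometric sequence $\rho_n$ restores a linear rate.

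**Keywords** Primal–dual algorithms · Inertial techniques · Safeguards · Convergence rates · Linear programming

## 1 Introduction

We consider the problem

$$\min_{u\in\mathbb R^d}\ f(u)+g(Au),\tag{1}$$

with $f$ convex and smooth, $g$ convex, and $A\in\mathbb R^{d'\times d}$. When the proximal operator of $g\circ A$ is unavailable, a forward–backward method can replace it by a fixed number $K$ of warm-started dual steps. Chen and Loris [6] proved that the resulting method converges, and that it does so linearly if $f$ is strongly convex and $A^T$ is injective.

Bonettini, Prato and Rebegoldi [5] added an extrapolation step $u_n+\gamma_n(u_n-u_{n-1})$. They obtained convergence and an ergodic $O(1/n)$ bound when $\sum_n\gamma_n\|u_n-u_{n-1}\|<\infty$. This condition, which is inherited by later variants [1, 2], is enforced by the rule

$$\gamma_n=\min\Big\{\bar\gamma_n,\ \frac{\rho_n}{\|u_n-u_{n-1}\|}\Big\}.\tag{2}$$

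In [5], the *caps* $\bar\gamma_n\to1$ are the FISTA parameters [4], and the *budget* $\rho_n$ used in the experiments is a multiple of $n^{-1.1}$.

Figure 3 of [5] records an unexplained effect: the second entry of the minimum appears to level off below one. Taken literally, this says that the steps of the algorithm decay like the sequence that the user chose. We therefore ask: *does the budget determine the convergence rate, and what determines the level of $\gamma_n$?*

Our answer involves the functions

$$p(s)=\frac1K\sum_{k=1}^K(1-s)^k,\qquad q(s)=1-(1-s)^K,\qquad \Gamma(s)=\frac{1-p(s)}{p(s)\,(1-p(s)+q(s))}.\tag{3}$$

Consider a nondegenerate linear program whose optimal basis has smallest singular value $\sigma$. Let $\beta$ be the dual steplength, put $\gamma_*=\Gamma(\beta\sigma^2)$, and suppose that $\bar\gamma_n\to\bar\gamma\in(0,1]$ and $\rho_{n+1}/\rho_n\to1$. Theorem 3 shows the following.

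- If $\bar\gamma<\gamma_*$, convergence is linear from every starting point.
- If $\bar\gamma>\gamma_*$, the error over three consecutive iterations is of exact order $\rho_n$, for almost every $\beta$ and starting point.
- In the second case $\limsup\gamma_n\ge\gamma_*$. If the component of the iterates associated with $\sigma$ keeps oscillating, the excess over $\gamma_*$ is at most proportional to the fluctuation of $\gamma_n$.

The FISTA caps fall in the second case whenever $(K+1)\beta\sigma^2<1$. Theorem 2 extends the loss of linear convergence to quadratic $f$ and small primal steplengths. Remark 4 of [5] proposes extending the linear rate of [6] to the inertial scheme. We find that this extension fails for polynomial budgets and holds for geometric ones.

Summability conditions that can be enforced during the iteration go back to Alvarez and Attouch [3]; see also [13]. The closest work on asymptotic behaviour is that of Liang, Fadili and Peyré [12], who linearize primal–dual methods after identification of the active set, and that of Poon and Liang [14], who show that inertia can be harmful when trajectories spiral. A different use of momentum does accelerate related methods [7]. We know of no earlier result giving the exact rate under (2). Linearization alone cannot give it, because (2) remains nonlinear at the scale of the error.

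Two difficulties must be overcome. First, stability for every constant gain does not in general imply stability under saturation [9]. We prove this implication for our system with a multiplier of Zames–Falb type [16], a tool brought to optimization in [11]. Second, the usual proof that unstable points are avoided [10] uses local diffeomorphisms, whereas our iteration collapses sets of positive measure. We use analytic continuation instead.

Section 2 recalls the scheme and proves an auxiliary lemma. Section 3 contains the analysis, Sect. 4 discusses examples, and Sect. 5 concludes.

## 2 Preliminaries

Unmarked norms are Euclidean, and linear convergence means an error bound $O(\vartheta^n)$ with $\vartheta<1$. In (2) we set $\rho_n/0=\infty$. The safeguard is *active* at step $n$ if $\bar\gamma_n\|u_n-u_{n-1}\|>\rho_n$. The budget is *slow* if $\rho_{n+1}/\rho_n\to1$. Every geometrically decaying sequence is then $o(\rho_n)$.

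### 2.1 Problem setting

The following conditions hold throughout.

**Assumption 1**

(i) $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. The range of $A$ meets $\operatorname{relint}(\operatorname{dom}g)$, and (1) has a solution.

(ii) The steplengths $\alpha,\beta>0$ satisfy $\alpha L<1$ and $\beta\|A\|^2<1$.

(iii) The caps and the budget are prescribed, with $\bar\gamma_n\in[0,1]$, $\bar\gamma_n\to\bar\gamma>0$, $\rho_n>0$ and $\sum_n\rho_n<\infty$.

---

**Algorithm 1** (the scheme of [5] with rule (2))

Choose $u_{-1}=u_0$ and $v_0$. For $n=0,1,\dots$

STEP 1. Set $\delta_n=u_n-u_{n-1}$, $m_n=\gamma_n\delta_n$ and $\bar u_n=u_n+m_n$.

STEP 2. Starting from $v_n^0=v_n$, compute

$$u_n^k=\bar u_n-\alpha\nabla f(\bar u_n)-\alpha A^Tv_n^k\quad(0\le k\le K),$$

$$v_n^{k+1}=\operatorname{prox}_{\beta\alpha^{-1}g^*}(v_n^k+\beta\alpha^{-1}Au_n^k)\quad(0\le k<K).$$

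STEP 3. Set $u_{n+1}=\frac1K\sum_{k=1}^Ku_n^k$ and $v_{n+1}=v_n^K$.

---

Thus $m_n$ is the projection of $\bar\gamma_n\delta_n$ onto the ball of radius $\rho_n$ about the origin. Write $x_n=(u_n,v_n)$, and define $T$ by $x_{n+1}=T(\bar u_n,v_n)$. The set $\mathcal S$ of saddle points is the zero set of

$$\mathcal K(u,v)=(\nabla f(u)+A^Tv,\ \partial g^*(v)-Au).$$

We also use the norm $\|x\|_\circ^2=\beta K\|u\|^2+\alpha^2(\|v\|^2-\beta\|A^Tv\|^2)$.

**Lemma 1** *The sequence $x_n$ converges to a point $\hat x=(\hat u,\hat v)\in\mathcal S$, and so does the sequence obtained with $\gamma_n\equiv0$. There is $c_0>0$ such that*

$$\|Tx-x'\|_\circ^2\le\|x-x'\|_\circ^2-c_0\|x^1-x\|_\circ^2\quad\text{for all }x\text{ and all }x'\in\mathcal S,\tag{4}$$

*where $x^1=(u^1,v^1)$ is the first inner pair computed from $x$.*

*Proof* Convergence is [5, Theorem 2]. For (4), sum [5, Lemma 7(iii)] over the inner loop and use the convexity of the squared norm. □

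### 2.2 Bounded solutions of recursions with a parameter

The next lemma is an application of Perron's classical method; see [8].

**Lemma 2** *Let the matrices $M(t),B(t)$ and the vector $Z(t)$ be polynomial in $t$, and let $\epsilon_n\to0$. Suppose that $M(t)$ has no eigenvalue of modulus one for $t$ in an interval $I$. Then the set of $t\in I$ for which the solution of*

$$X_{n+1}=(M(t)+\epsilon_nB(t))X_n,\qquad X_N=Z(t),$$

*is bounded is either countable or all of $I$.*

*Proof* On a small complex disc about a point of $I$, the stable and unstable spectral projections $P_-,P_+$ of $M$ are holomorphic. Put $\mathcal G_k=M^kP_-$ for $k\ge0$ and $\mathcal G_k=-M^kP_+$ for $k<0$, with negative powers taken on the unstable subspace. These matrices decay geometrically in $|k|$, uniformly on the disc.

Let $N'\ge N$. A bounded sequence $(X_n)_{n\ge N'}$ solves the recursion with $P_-X_{N'}=P_-Y$ if and only if

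$$X_n=\mathcal G_{n-N'}Y+\sum_{k\ge N'}\epsilon_k\mathcal G_{n-1-k}BX_k .$$

For large $N'$ the right-hand side is a uniform contraction on $\ell^\infty$. Its Neumann series gives $X_{N'}=\Psi(t)Y$ with $\Psi$ holomorphic. Hence a state $Y$ at time $N'$ generates a bounded solution exactly when $\Psi(t)Y=Y$.

Our state at time $N'$ is polynomial in $t$, so the set in question is locally the zero set of a holomorphic map. The identity theorem and the connectedness of $I$ complete the proof. □

## 3 Convergence analysis

### 3.1 Upper bounds

We say that the *error bound* holds if $\operatorname{dist}(x,\mathcal S)\le C\operatorname{dist}(0,\mathcal K(x))$ for some $C$ and all $x$ near $\hat x$. By Robinson's theorem [15], it holds whenever the graph of $\mathcal K$ is a finite union of polyhedra. This covers quadratic $f$ and polyhedral $g$.

**Theorem 1** *Suppose that the error bound holds.*

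*(i) If $\gamma_n\equiv0$, or if $\rho_n$ decays geometrically, then $x_n$ converges linearly.*

*(ii) If the budget is slow, then $\operatorname{dist}(x_n,\mathcal S)+\|x_n-x_{n-1}\|=O(\rho_n)$ and $\liminf\gamma_n>0$.*

*(iii) Suppose that the budget is slow, that (1) has a unique solution, and that $T$ is $C^1$ near $\hat x$. If $\gamma_n\to\gamma_\infty<\bar\gamma$, then the linearized scheme*

$$\Delta_{k+1}=T'(\hat x)\big(\Delta_k+\gamma_\infty P(\Delta_k-\Delta_{k-1})\big),\qquad P(u,v)=(u,0),\tag{5}$$

*has a characteristic root $z\ne1$ with $|z|=1$.*

*Proof* For $x=(u,v)$, the set $\mathcal K(x^1)$ contains

$$\Big(\nabla f(u^1)-\nabla f(u)+\alpha^{-1}(u-u^1),\ \ \alpha(\beta^{-1}I-AA^T)(v-v^1)\Big).$$

The error bound therefore gives $\operatorname{dist}(x,\mathcal S)\le C'\|x^1-x\|$ near $\hat x$. Let $D_n$ be the distance from $x_n$ to $\mathcal S$ in the norm $\|\cdot\|_\circ$. By (4), there is $\vartheta<1$ such that, for large $n$,

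$$D_{n+1}\le\vartheta\big(D_n+\sqrt{\beta K}\,\|m_n\|\big),\qquad \|x_{n+1}-x_n\|_\circ\le2D_n+\sqrt{\beta K}\,\|m_n\|.$$

Since $\|m_n\|\le\rho_n$, this proves (i) and the estimate in (ii). The lower bound on $\gamma_n$ then follows from (2).

In (iii), the safeguard is eventually active, so $\|\delta_n\|/\rho_n\to1/\gamma_\infty$. By (ii), along a subsequence of $n$ the vectors $(x_{n+k}-x_{n+k-1})/\rho_n$ converge for every $k\in\mathbb Z$. The limit is a bounded solution of (5) with $\|P\Delta_k\|=1/\gamma_\infty$. The partial sums of $P\Delta_k$ are bounded because $\|u_n-\hat u\|=O(\rho_n)$, so this solution is not constant. Finally, a solution bounded on $\mathbb Z$ is a combination of sequences $z^k$ with $|z|=1$. □

### 3.2 Reduction of polyhedral problems to scalar modes

**Assumption 2** The function $f$ is quadratic with Hessian $Q\succeq0$, and $g$ is polyhedral. The saddle point is unique and satisfies $\hat v\in\operatorname{relint}\partial g(A\hat u)$. The subspace $V$ parallel to $\partial g(A\hat u)$ is nonzero.

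Let $\Pi$ be the orthogonal projector onto $V$, and let $H=A^T\Pi A$. Set

$$y_n=u_n-\hat u,\qquad w_n=\alpha A^T(v_n-\hat v),\qquad X_n=(y_n,w_n,\delta_n).$$

**Lemma 3** *Under Assumption 2, $A^T$ is injective on $V$, and $H\succ0$ if $Q=0$. For all large $n$, with $r_n=(I-\alpha Q)(y_n+m_n)-w_n$,*

$$y_{n+1}=p(\beta H)r_n,\qquad w_{n+1}=w_n+q(\beta H)r_n,\qquad\delta_{n+1}=y_{n+1}-y_n.\tag{6}$$

*Proof* Near the origin, $g(A\hat u+\cdot)-g(A\hat u)$ is the support function of $\partial g(A\hat u)$. Thus $\hat v+\xi\in\partial g(A\hat u+\zeta)$ for all small $\xi\in V$ and $\zeta\in V^\perp$. The failure of either of the first two assertions would therefore produce a second saddle point.

The same inclusion shows that $\operatorname{prox}_{\lambda g^*}(\hat v+\lambda A\hat u+h)=\hat v+\Pi h$ for fixed $\lambda>0$ and small $h$. All inner iterates converge to $\hat x$, so eventually this formula applies and $v_n^k-\hat v\in V$. Then $u_n^k-\hat u=(I-\beta H)^kr_n$, which gives (6). □

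Let $\sigma^2$ be the smallest positive eigenvalue of $H$, and define

$$\gamma_*=\Gamma(\beta\sigma^2).$$

When $\alpha Q=0$, the coordinates of (6) along an eigenvector of $\beta H$ with eigenvalue $s\in(0,1)$ satisfy

$$(1+a)y_{n+1}=y_n+m_n-w_n,\qquad w_{n+1}=w_n+by_{n+1},\qquad\delta_{n+1}=y_{n+1}-y_n,\tag{7}$$

where $a=(1-p)/p$ and $b=q/p$. We call (7) a *mode*. Its $3\times3$ transition matrix for $m_n=\gamma\delta_n$ is denoted by $M_s(\gamma)$. With $\kappa=1+b/a$, we have $\Gamma=(1+a)/\kappa$.

**Lemma 4**

*(i) On $(0,1)$, the function $\kappa$ is nonincreasing with values in $[2,3)$, while $a$ and $\Gamma$ are continuous and strictly increasing. Moreover, $\Gamma(s)<1$ if $(K+1)s<1$.*

*(ii) For $m_n\equiv0$, the recursion for $(y_n,w_n)$ has two nonreal eigenvalues of modulus $\sqrt p$.*

*(iii) Let $0<\gamma\le1$. Then $\det M_s(\gamma)=p\gamma$. If $\gamma<\Gamma(s)$, the spectral radius of $M_s(\gamma)$ is less than one. If $\gamma\ge\Gamma(s)$, there is one eigenvalue in $(0,1)$ and a nonreal pair of modulus at least $1+c(\gamma-\Gamma(s))$, where $c>0$ depends only on $s$ and $K$.*

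*Proof* (i) With $r=1-s$,

$$\frac ab=\frac1K\sum_{k=1}^K\frac{1+\dots+r^{k-1}}{1+\dots+r^{K-1}}.$$

The $k$th ratio is nonincreasing in $r$ and lies in $[k/K,1]$. This proves the assertion on $\kappa$. Those on $a$ and $\Gamma$ follow because $p$ is strictly decreasing. Finally, $\Gamma\le1/(2p)$ and $p\ge1-(K+1)s/2$.

(ii) The determinant is $p$ and the trace is $1+p-q$. Since $b\ge a$ means $p+q\ge1$, the trace lies in $(0,2p]$, and $2p<2\sqrt p$.

(iii) The characteristic polynomial, multiplied by $1+a$, is

$$\chi(z)=(z-1)^2(z-\gamma)+z^2(a(z-1)+b).$$

It is positive for $z\ge1$. It is negative for $z\le0$, because there $z(z-1)^2\le-4z^2$, while $b-a<1$. Thus all real roots lie in $(0,1)$. The product of the roots is $p\gamma$, and

$$\chi(p\gamma)=p^2\gamma(a+b)(\gamma-\Gamma(s)).$$

If $\gamma<\Gamma(s)$, there is a root in $(p\gamma,1)$. The other two have product less than one, so they lie in the open unit disc, whether real or not.

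If $\gamma\ge\Gamma(s)$, there is a root $z_0\in(0,p\gamma]$. The other two have product $p\gamma/z_0\ge1+(p\gamma-z_0)$, so they are nonreal. The bound on their modulus follows from $\chi(p\gamma)\le(p\gamma-z_0)\max_{[0,1]}|\chi'|$. □

The next lemma allows the inertial parameter to vary arbitrarily. Let

$$\mathcal O=\{(y,w,\delta)\in\mathbb R^3:\ y\ge0,\ w\le0,\ \delta\le0\},\qquad\mathcal C=\mathcal O\cup(-\mathcal O).$$

**Lemma 5** *Let $X_{n+1}=M_s(\gamma_n)X_n$ with $0<\gamma_n\le1$.*

*(i) Either $X_n\in\mathcal C$ for all $n$ and $X_n$ decays geometrically, or $X_n\notin\mathcal C$ for all large $n$.*

*(ii) Suppose that $\Gamma(s)<1$. There are $c_1,c_2>0$, depending only on $s$ and $K$, and complex linear functionals $\ell_\gamma$ of norm one, $\gamma\in[\Gamma(s),1]$, such that $X_n\notin\mathcal C$ implies*

$$|\ell_\gamma X_n|\ge c_1\|X_n\|,\qquad|\ell_\gamma X_{n+1}|\ge\big(1+c_1(\gamma-\Gamma(s))-c_2|\gamma_n-\gamma|\big)|\ell_\gamma X_n|.\tag{8}$$

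*Proof* (i) Solving (7) backwards gives

$$y_n=y_{n+1}-\delta_{n+1},\quad w_n=w_{n+1}-by_{n+1},\quad\gamma_n\delta_n=\delta_{n+1}+w_{n+1}-(b-a)y_{n+1}.$$

Since $b\ge a$, the inclusion $X_{n+1}\in\mathcal O$ implies $X_n\in\mathcal O$ and $\|X_n\|_1\ge(1+\min\{b,1\})\|X_{n+1}\|_1$. The same holds for $-\mathcal O$.

(ii) Let $\ell_\gamma$ be a unit left eigenvector for a nonreal eigenvalue of $M_s(\gamma)$. Its real kernel is spanned by the eigenvector of the real eigenvalue $z_0$, namely

$$\big(1,\ -bz_0/(1-z_0),\ 1-1/z_0\big)\in\operatorname{int}\mathcal O.$$

Compactness in $\gamma$ and in $X_n/\|X_n\|$ gives the first inequality. The second follows from the first and Lemma 4(iii), since $M_s$ is affine in $\gamma$. □

### 3.3 Loss of linear convergence

**Theorem 2** *Suppose that Assumption 2 holds and that the budget is slow. For all but countably many $\beta$ with $\gamma_*<\bar\gamma$, there is $\alpha_0>0$ with the following property. For all but countably many admissible $\alpha<\alpha_0$, every $v_0$ and almost every $u_0$, the safeguard is active infinitely often and*

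$$\frac12\le\limsup_{n\to\infty}\frac{\|u_n-\hat u\|}{\rho_n}<\infty.\tag{9}$$

*If $Q=0$, the conclusion holds for every $\alpha>0$. The exceptional steplengths do not depend on the budget.*

*Proof* At an active step $\|\delta_n\|>\rho_n$. By Theorem 1(ii), it therefore suffices to prove that there are infinitely many active steps. Fix a unit vector $e$ with $He=\sigma^2e$.

*Step 1: patterns.* Partition $\operatorname{dom}g^*$ into finitely many relatively open polyhedra on which $g^*$ is affine. When the value of $\operatorname{prox}_{\lambda g^*}$ lies in a given cell, it is an affine function of the argument. The linear part is the orthogonal projector onto the directions of that cell, and does not depend on $\lambda$.

A *pattern* consists of an integer $N$ from which the caps are positive, the set $\mathcal A$ of active steps before $N$, and the cells visited by the inner iterates before step $N$. There are countably many patterns. For starting points $u_0=u'+te$ that follow a given pattern,

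$$X_N=tZ+Z'+\sum_{n\in\mathcal A}Z_nm_n,\tag{10}$$

where the vectors $Z,Z'$ and the matrices $Z_n$ do not depend on $t$.

The vector $Z$ is obtained by running the linear parts of the steps from $(e,0)$, with inertia $0$ for $n\in\mathcal A$ and $\bar\gamma_n$ otherwise. In the variables $(u,\alpha v)$, these linear parts are polynomial in $(\alpha,\beta)$, and $\alpha$ enters only through $\alpha Q$. Hence $Z=Z(\alpha,\beta)$ is polynomial and $Z(0,0)=(e,0,0)$.

Let $\mathcal E_N$ be the subspace of states at time $N$ that generate bounded solutions of (6) with $m_n=\bar\gamma_n\delta_n$. We show that $Z\notin\mathcal E_N$, apart from exceptional steplengths.

*Step 2: the case $\alpha Q=0$.* The coordinates of $Z$ along $e$ are $(1+O(\beta),O(\beta),O(\beta))$. Continue them by (7), with $s=\beta\sigma^2$ and inertia $\bar\gamma_n$. Since $b=K\sigma^2\beta+O(\beta^2)$, for each fixed $j$ we have

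$$y_{N+j}=1+O(\beta),\qquad w_{N+j}=w_N+jK\sigma^2\beta+O(\beta^2).$$

Choose $j$ large and then $\beta$ small. Both numbers are then positive, so the state is outside $\mathcal C$.

By Lemma 4(i), the admissible $\beta$ with $\Gamma(\beta\sigma^2)<\bar\gamma$ form an interval $I$ with left endpoint zero, which we may assume to be nonempty. Lemma 5 with $\gamma=\bar\gamma$ shows that the solution is unbounded for small $\beta\in I$. By Lemmas 2 and 4(iii), it is unbounded for all but countably many $\beta\in I$. Discard these values for every pattern.

For each remaining $\beta$, the solution leaves $\mathcal C$ by Lemma 5(i). By (8), it grows faster than $R^n$ whenever $1<R<1+c_1(\bar\gamma-\gamma_*)$. If $Q=0$, this proves $Z\notin\mathcal E_N$ for every $\alpha$.

*Step 3: general $Q$.* Fix a remaining $\beta$. Choose such an $R$ that is not the modulus of an eigenvalue of the matrix of (6) with inertia $\bar\gamma$ and $\alpha=0$. This property persists for $0\le\alpha<\alpha_0$, where $\alpha_0>0$ is independent of the pattern.

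Apply Lemma 2, with parameter $\alpha$, to the recursion divided by $R$. Its solution is unbounded at $\alpha=0$, and hence for all but countably many $\alpha<\alpha_0$. Again discard the exceptions for every pattern.

*Step 4: starting points.* Fix nonexceptional steplengths, a point $v_0$ and a line $u'+te$. If the safeguard is active only finitely often, Lemmas 1 and 3 give $X_N\in\mathcal E_N$ for some pattern. We claim that each pattern accounts for only countably many such $t$.

Apply the formulas of the pattern formally for all $t\in\mathbb R$. Suppose inductively that the state is real analytic on $\mathbb R$, and let $n\in\mathcal A$. If $\delta_n(t)\equiv0$, no actual trajectory follows this branch, and we discard it. Otherwise $\|\delta_n(t)\|^2$ has only zeros of even order, so it equals $h(t)^2$ for a real analytic function $h$ on $\mathbb R$. The quotient $\delta_n/h$ extends analytically across these zeros and has norm one. Continue with the two branches

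$$m_n(t)=\pm\rho_n\delta_n(t)/h(t).$$

This produces at most $2^N$ analytic branches. Every actual trajectory with the given pattern agrees with one of them at its value of $t$.

Choose a linear functional $\varphi$ that vanishes on $\mathcal E_N$ and has $\varphi(Z)=1$. On each branch, (10) gives $\varphi(X_N(t))=t+O(1)$ as $|t|\to\infty$. This analytic function is not identically zero, so it has countably many zeros. The claim follows.

The starting points with finitely many active steps thus form a Borel set that meets every line parallel to $e$ in a countable set. By Fubini's theorem, this set has measure zero. □

**Remark 1** In the experiments of [5], the budget is multiplied by $C\|u_1-u_0\|$, which depends on the starting point. Since $u_1$ does not depend on the budget, Fubini's theorem extends Theorem 2 to this choice, for almost every $C>0$ and almost every $u_0$ with $u_1\ne u_0$.

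### 3.4 The exact threshold for linear programs

The modes are coupled through the norm in (2). The following lemma shows that this coupling cannot sustain an oscillation among stable modes.

**Lemma 6** *Let $0<\gamma'\le1$, and let $s_1,\dots,s_J\in(0,1)$ satisfy $\Gamma(s_j)>\gamma'$. Let $y_n,w_n,\delta_n,m_n\in\mathbb R^J$, $n\in\mathbb Z$, be bounded sequences whose $j$th coordinates satisfy (7) with $s=s_j$. If each $m_n$ is the projection of $\gamma'\delta_n$ onto the unit ball, then all four sequences vanish.*

*Proof* By Lemma 4(ii), the coordinates of $y,w,\delta$ are convolutions of those of $m$ with geometrically decaying kernels. For each mode, the transfer function from $m$ to $\delta$ is $G=1/\Lambda$, where

$$\Lambda(z)=z+\frac{z^2(a(z-1)+b)}{(z-1)^2}.$$

In particular, $G(1)=0$.

*Step 1: the multiplier.* By Lemma 4(i), there is $0<s_0<\min_js_j$ with $\gamma:=\Gamma(s_0)\in[\gamma',1]$. Let $a_0,\kappa_0$ be the corresponding values of $a,\kappa$. Then $\kappa_0\gamma=1+a_0$, and every given mode has $a>a_0$ and $2\le\kappa\le\kappa_0<3$. Put

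$$\nu_0=\frac{a_0}{\gamma}=\kappa_0-\frac1\gamma\in(0,2),\qquad\theta=\frac{1+1/\kappa_0}{4-\nu_0}\in(0,1).$$

We have $\theta(1+\gamma)\ge\gamma$, because

$$\Big(1+\frac1{\kappa_0}\Big)\Big(1+\frac1\gamma\Big)-(4-\nu_0)\ge\kappa_0-3+\frac2{\kappa_0}\ge0.$$

Define $(Wm)_n=m_n-(1-\theta)m_{n+1}-\theta m_{n-1}$, with symbol $W(z)=1-(1-\theta)z-\theta z^{-1}$. Since $(1-\theta)m_{n+1}+\theta m_{n-1}$ belongs to the unit ball, the projection inequality gives

$$\langle m_n-\gamma'\delta_n,(Wm)_n\rangle\le0.\tag{11}$$

*Step 2: a frequency inequality.* Fix a mode and $z=e^{i\omega}\ne1$. Set

$$\nu=2-2\cos\omega\in(0,4],\qquad c=a/\nu,\qquad\xi=1+a-\kappa c,\qquad\eta=\gamma-c.$$

The identity $(z-1)^2=-\nu z$ gives $\Lambda=\xi z+c$. Hence $\operatorname{Re}[(1-\gamma G)\overline W]=\nu\Phi/(2|\Lambda|^2)$, where

$$\Phi=|\Lambda|^2-\gamma(\xi\cos\omega+c)-\gamma(1-2\theta)\xi(1+\cos\omega).$$

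Introduce

$$D=\xi+\eta,\qquad E=\xi-\kappa_0\eta=a-a_0+(\kappa_0-\kappa)c\ge a-a_0>0.$$

Expanding $\Phi$, and using $\gamma(\nu-\nu_0)=\eta\nu+a-a_0$ for the second line, we obtain

$$\Phi=D(D-\gamma)+(4-\nu)\,\xi\,(\gamma\theta-\eta),\tag{12}$$

$$\Phi=(\xi-\eta)^2+(1-\theta)\nu\xi\eta+\frac{\gamma E}{\kappa_0}-\theta\xi(a-a_0).\tag{13}$$

We show that $\Phi>0$ by distinguishing three cases.

- *Case $\xi\le0$.* The first two terms of (13) have a nonnegative sum, since $0\le(1-\theta)\nu\le4$. Thus $\Phi\ge\gamma E/\kappa_0>0$.

- *Case $\xi>0$ and $\eta\ge0$.* Here $(\xi-\eta)^2\ge\xi(\xi-2\eta)\ge\xi E\ge\theta\xi(a-a_0)$, and (13) again gives $\Phi>0$.

- *Case $\xi>0>\eta$.* If $D>\gamma$, then (12) gives $\Phi>0$. Suppose that $D\le\gamma$. From $D=1+\gamma-c(\kappa+1-\nu)$ and $\kappa<3$ we get $c(4-\nu)\ge1+\gamma-D>0$. Also $\gamma\theta-\eta\ge\theta c$. Therefore
$$\Phi\ge D(D-\gamma)+\theta\xi(1+\gamma-D).$$
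This is positive if $D\le0$. If $D>0$, then $\xi>D$ gives $\Phi>D\big((1-\theta)D+\theta(1+\gamma)-\gamma\big)>0$.

As $\nu\to0$, we have $|\Lambda|\sim b/\nu$ and $\Phi/|\Lambda|^2\to1$. Moreover, $\operatorname{Re}W=\nu/2$ and $\gamma'\le\gamma$. Hence there is $\epsilon>0$ such that, for all $J$ modes,

$$\operatorname{Re}[(1-\gamma'G)\overline W]\ge\epsilon|z-1|^2\qquad(|z|=1).\tag{14}$$

*Step 3: truncation.* Let $m^R$ agree with $m$ on $[-R,R]$ and vanish elsewhere. Parseval's identity and (14) give the first inequality in

$$\epsilon\sum_n\|m^R_{n+1}-m^R_n\|^2\le\sum_n\big\langle m^R_n-\gamma'(G*m^R)_n,\,(Wm^R)_n\big\rangle\le C\sup_{|k|\ge R-1}\|m_k\|.$$

For the second, compare the sum with the sum of (11) over $|n|<R$. The difference consists of four boundary terms and the geometrically weighted tails of the convolution, so $C$ is independent of $R$.

It follows that the increments of $m$ are square summable. Since $G(1)=0$, we obtain $\delta_n\to0$, and hence $m_n\to0$, as $|n|\to\infty$. Letting $R\to\infty$ in the last display now shows that $m$ is constant. Thus $m\equiv0$, and the other sequences vanish too. □

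**Theorem 3** *Suppose that Assumption 2 holds with $Q=0$ and that the budget is slow. Put $\gamma_+=\limsup\gamma_n$ and $\gamma_-=\liminf\gamma_n$.*

*(i) If $\bar\gamma<\gamma_*$, then from every starting point the safeguard is eventually inactive and $x_n$ converges linearly.*

*(ii) For all but countably many $\beta$ with $\gamma_*<\bar\gamma$, every $\alpha$ and $v_0$, and almost every $u_0$, there are $C_1,C_2>0$ such that*

$$C_1\rho_n\le\max_{|k-n|\le1}\|u_k-\hat u\|\le C_2\rho_n\qquad\text{for all large }n.$$

*(iii) If $\gamma_*<\bar\gamma$, then $\gamma_+\ge\gamma_*$ from every starting point. Suppose in addition that $\langle u_n,e\rangle$ is not eventually monotone for some $e$ with $He=\sigma^2e$. Then*

$$0\le\gamma_+-\gamma_*\le C\,(\gamma_+-\gamma_-),$$

*where $C$ depends only on $K$ and $\beta\sigma^2$.*

*Proof* Decompose (6) in an orthonormal eigenbasis of $H$, and write $X_n^j$ for the mode with parameter $s_j$. By Theorem 1(ii), $X_n=O(\rho_n)$ and $\gamma_->0$.

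Every sequence $n_i\to\infty$ therefore has a subsequence along which $X_{n_i+k}/\rho_{n_i}$ and $m_{n_i+k}/\rho_{n_i}$ converge for all $k\in\mathbb Z$. We call the result a *rescaled limit*. It is a bounded solution of the mode equations in which $m_k$ is the projection of $\bar\gamma\delta_k$ onto the unit ball.

(i) We have $\Gamma(s_j)\ge\gamma_*>\bar\gamma$ for all $j$, so every rescaled limit vanishes by Lemma 6. Thus $X_n=o(\rho_n)$, and the safeguard is eventually inactive. The transition matrices then converge to the matrices $M_{s_j}(\bar\gamma)$, whose spectral radii are less than one. This gives linear convergence of $X_n$. That of $v_n$ follows because $A^T$ is injective on $V$.

(ii) The upper bound is Theorem 1(ii). Exclude the exceptions of Theorem 2, together with the finitely many $\beta$ for which $\Gamma(s_j)=\bar\gamma$ for some $j$.

Call a mode *unstable* if $\Gamma(s_j)<\bar\gamma$. Let $\mathcal U$ be the set of unstable modes that eventually lie outside $\mathcal C$. By Lemma 5(i), the other unstable modes are $o(\rho_n)$. Using the functional $\ell^j_{\bar\gamma}$ of Lemma 5 for each mode, put

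$$U_n=\sum_{j\in\mathcal U}|\ell^j_{\bar\gamma}X_n^j|.$$

We first show that

$$U_{n_i}/\rho_{n_i}\to0\quad\Longrightarrow\quad X_{n_i+k}/\rho_{n_i}\to0\ \text{ for every }k.\tag{15}$$

Since $\gamma_->0$, the matrices $M_{s_j}(\gamma_n)$ and their inverses are bounded for large $n$. By the first inequality in (8), all unstable modes therefore vanish in every rescaled limit along $n_i$. The remaining modes vanish by Lemma 6, which proves (15).

If $\mathcal U$ were empty, (15) would give $X_n=o(\rho_n)$, contrary to Theorem 2. Thus $U_n>0$ for large $n$.

Suppose that $\liminf U_n/\rho_n=0$, and let $n_i$ be the times at which this ratio reaches a new minimum. By (15), $\gamma_{n_i-1}=\bar\gamma_{n_i-1}$ for large $i$. Then (8) gives $U_{n_i}\ge(1+\epsilon)U_{n_i-1}$ for some fixed $\epsilon>0$. Since $\rho_{n_i}/\rho_{n_i-1}\to1$, this contradicts the choice of $n_i$.

Hence $\liminf\|X_n\|/\rho_n>0$. Finally, the first equation of (7) and $\|m_n\|\le\|\delta_n\|$ bound $\|X_n\|$ by a constant multiple of $\max_{|k-n|\le1}\|y_k\|$.

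(iii) Suppose that $\gamma_+<\gamma'<\gamma_*$. For large $n$ the safeguard is active, $\|m_n\|=\rho_n$, and $m_n$ is also the projection of $\gamma'\delta_n$ onto the ball of radius $\rho_n$. Any rescaled limit then satisfies the hypotheses of Lemma 6 with $\|m_k\|=1$, a contradiction. So $\gamma_+\ge\gamma_*$.

If the mode along $e$ stayed in $\mathcal C$, then $\langle\delta_n,e\rangle$ would eventually have constant sign. Under the additional hypothesis, the mode thus eventually lies outside $\mathcal C$. Apply (8) with $\gamma=\gamma_+$. Since the mode tends to zero, we must have $c_1(\gamma_+-\gamma_*)\le c_2(\gamma_+-\gamma_-)$. □

**Remark 2** The constant in (iii) does not depend on the dimension. Under the hypotheses of (iii), a narrow band that eventually contains $\gamma_n$ must therefore lie close to $\gamma_*$.

We do not claim that $\gamma_n$ converges. Indeed, it cannot converge to $\gamma_*<\bar\gamma$ when $\sigma^2$ is a simple eigenvalue. A rescaled limit would then have $\delta_k=\varrho\cos(k\omega+\psi)e$ with constant nonzero norm, where $\Lambda(e^{i\omega})=\gamma_*$ and $0<\omega<\pi$. This equation forces $2-2\cos\omega=\kappa-1/\gamma_*<2$. Thus $\omega<\pi/2$, and the norm cannot be constant.

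## 4 Examples

### 4.1 Linear programming

Consider $\min\{\langle f_0,u\rangle:Au\le h\}$. Suppose that exactly $d$ linearly independent constraints are active at the solution, all with positive multipliers. Assumption 2 then holds, and $\sigma$ is the smallest singular value of the submatrix of active rows. For $K=1$,

$$\gamma_*=\frac1{2(1-\beta\sigma^2)}.$$

With the FISTA caps, the transition therefore occurs at $\beta\sigma^2=1/2$. For general $K$, Lemma 4(i) shows that every admissible $\beta$ has $\gamma_*<1$ as soon as $\|A\|^2\ge(K+1)\sigma^2$.

In the setting of Theorem 3(ii), with $\rho_n$ proportional to $n^{-1.1}$, reaching and keeping accuracy $\varepsilon$ takes on the order of $\varepsilon^{-1/1.1}$ iterations. Without inertia, $O(\log(1/\varepsilon))$ iterations suffice.

### 4.2 A strongly convex problem

Let $f(u)=\frac12\|u\|^2$, let $g$ be the indicator function of $\{0\}$, and let $A$ be invertible. Both Assumption 2 and the hypotheses of the linear rate in [6] hold. Take the FISTA caps, a slow budget and $(K+1)\beta\sigma^2<1$. By Theorem 2, convergence is sublinear for almost every such $\beta$, almost every sufficiently small $\alpha$, and almost every $u_0$. By Theorem 1(i), any geometric budget restores linear convergence.

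### 4.3 Other inertial rules

One may hope that a better rule would improve on the noninertial rate. On the following example, no nonnegative rule does.

**Proposition 1** *Let $f=0$, let $A$ be the identity on $\mathbb R^2$, let $g$ be the indicator function of $\{0\}$, and put $p=p(\beta)$. Let $u_0,v_0$ be linearly independent. There is $c>0$ such that $\|x_n\|\ge c\,p^{n/2}$ for every choice of $\gamma_n\ge0$, adaptive or not. For $\gamma_n\equiv0$, one has $\|x_n\|=O(p^{n/2})$.*

*Proof* Equations (7) hold from $n=0$, with vectors in $\mathbb R^2$. Put $J_n=\det(w_n,y_n)$, $J_n'=\det(w_n,\delta_n)$ and $J_n''=\det(y_n,\delta_n)$. After a reflection we may assume $J_0>0$, while $J_0'=J_0''=0$. Direct substitution gives

$$J_{n+1}=p(J_n+\gamma_nJ_n'),\qquad J_{n+1}''=p(J_n+\gamma_nJ_n''),$$

$$J_{n+1}'=(p+q-1)J_n+\gamma_n(pJ_n'+qJ_n'').$$

All coefficients are nonnegative, so $\|w_n\|\,\|y_n\|\ge J_n\ge p^nJ_0$. The last assertion is Lemma 4(ii). □

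## 5 Conclusions

On nondegenerate linear programs with a slow budget, rule (2) has a sharp transition at $\gamma_*$. Below it the safeguard disappears, and above it the budget generically becomes the convergence rate. Geometric budgets retain linear convergence on all quadratic programs, and more generally under an error bound.

The deblurring problem behind Figure 3 of [5] uses isotropic total variation and is not polyhedral. Theorem 1(iii) would identify a limiting level there as a value of neutral stability, but we have not verified its hypotheses for that problem. Exact thresholds for nonpolyhedral $g$, or for quadratic $f$ with arbitrary primal steplength, remain open, as does the boundary case $\bar\gamma=\gamma_*$.
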